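# Public Gateways in Multilevel Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multilevel network game, each of the $n$ nodes of a connected graph may pay a price $\alpha$ to become a gateway to a high-speed network. We ask how far an authority can reduce the worst-case price of anarchy by keeping up to $k$ gateways of its choice open.

For the SUM-game we answer this for all $n$, $\alpha$ and $1\le k<n$, up to constant factors and the constant in the exponent of a subpolynomial term. At $\alpha=n-1$, one public gateway at a median lowers the price of anarchy from $\Theta(\sqrt n)$ to $2^{\Theta(\sqrt{\log n})}$, and a constant is reached exactly when $k=n^{\Omega(1)}$. On planar graphs with $\alpha\le n$, one public gateway already gives a constant. For the MAX-game with $\alpha\ge1$ the answer is $\Theta(1+n/(k\sqrt\alpha))$, so there a single public gateway gives no asymptotic improvement. The upper bounds hold for mixed equilibria, and the lower bounds use pure ones.

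## 1 Introduction

Access to a backbone network is worth paying for only if the backbone has exits near one's communication partners. Selfish nodes can therefore remain in a state where hardly anybody is connected, although all would profit from widespread adoption. In the multilevel network games of Abshoff, Cord-Landwehr, Jung and Skopalik [1], this effect causes a polynomial price of anarchy.

Their model has a rule that the last gateway may not close. Thus one gateway is already kept open against its owner's interest, but nobody chooses where it is. In the main lower bounds of [1], it sits at the end of a long path. We study what happens when its position is chosen well, and what further gateways of this kind achieve.

**Model and Notations.** Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and hop distance $d$. We write $B(v,j)=\{u:d(u,v)\le j\}$ and $t_+=\max\{t,0\}$. Logarithms are binary, and all hidden constants are absolute.

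For a nonempty set $S$ of *gateways*, let $r(v)=d(v,S)$. The communication distance
$$\delta(u,v)=\min\{d(u,v),\,r(u)+r(v)\}$$
is the distance after contracting $S$ to one node. The *distance cost* of $v$ is $\sum_u\delta(v,u)$ in the *SUM-game* and $\max_u\delta(v,u)$ in the *MAX-game*. A gateway additionally pays $\alpha>0$. The social cost $c(S)$ is the total cost of all nodes, and $\mathrm{OPT}$ is its minimum. A node *opens* by joining $S$ and *closes* by leaving it.

An authority first selects a nonempty set $P$ of *public gateways*, which are always open. Their price counts towards the social cost. A *$P$-equilibrium* is a mixed Nash equilibrium of the game among the remaining nodes, so one always exists. We identify it with the random set $S\supseteq P$, which the nodes join independently. For $1\le k<n$, define
$$\mathrm{PoA}_k(n,\alpha)=\max_{G}\ \min_{1\le|P|\le k}\ \max_{P\text{-equilibria }S}\ \frac{\mathbb E\,c(S)}{\mathrm{OPT}},$$
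where $G$ ranges over the connected graphs with $n$ nodes.

**Our Questions.** What is $\mathrm{PoA}_k$? In particular, do public gateways merely serve their surroundings, or can a few of them force many private gateways to open in every equilibrium? Which graphs resist them?

**Related Work.** For pure equilibria without public gateways, [1] gives a price of anarchy of $\Theta(n/\sqrt\alpha)$ in the SUM-game with $1\le\alpha\le n-1$. For $\alpha\ge2$, the lower bound is attained on trees. For the MAX-game with $\alpha\ge1$, it gives $\Theta(1+n/\sqrt\alpha)$. See also [6]. It is also observed in [1] that more than $\alpha$ gateways make every node open in the SUM-game. We know of no earlier study of a smaller number of well-placed gateways.

Controlling some of the players is the idea of Stackelberg strategies [10, 12]. Subsidies in network design games are studied in [4].

Our methods are closest to work on network creation games [8]. Demaine et al. [7] bounded their price of anarchy by $2^{O(\sqrt{\log n})}$ using a ball-growing argument. For the sum version, Alimi et al. [2] recently proved a lower bound of $\Omega(\sqrt{\log n/\log\log n})$. Alon et al. [3] introduced *distance-uniform* graphs, in which every node sees almost all others at one common distance. Lavrov, Loh and Messegué [11] bounded the diameter of these graphs and constructed examples of large diameter, which Schlegel [13] used for the max version of network creation.

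Our Lemma 2.5 adapts the ball growing of [7, 11], and our main lower bound uses the graphs of [11]. For sparse minors we adapt a sampling argument of Bousquet et al. [5]. The main new step is Lemma 2.4: public gateways placed around a median trigger a cascade of private ones unless part of the graph is almost distance-uniform.

**Our Results.** For the SUM-game, Theorem 2.6 gives upper and lower bounds on $\mathrm{PoA}_k$ for all parameters. They match up to constant factors and the constant in the exponent of a subpolynomial term. Two special cases are the following.

- For $\alpha=n-1$, we have $\mathrm{PoA}_k=2^{\Theta(\sqrt{\log n})}$ whenever $1\le k\le2^{\sqrt{\log n}}$. It is bounded if and only if $k=n^{\Omega(1)}$.
- For $\alpha\le n^{1-\varepsilon}$ and $1\le k\le\alpha$, it equals $n/\alpha$ up to a factor depending only on $\varepsilon>0$. It drops to $1$ for $k>\alpha$.

If all minors of $G$ have average degree at most $h$ and $\alpha\le n$, one public gateway at a median gives ratio $O(h)$ in the SUM-game (Theorem 2.12). For the MAX-game with $\alpha\ge1$, we show $\mathrm{PoA}_k=\Theta(1+n/(k\sqrt\alpha))$ (Theorem 3.1).

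## 2 The SUM-Game

We begin with tools that apply to both games. A closed walk around a spanning tree shows that every $T\subseteq V$ with $|T|\ge2$ satisfies
$$\sum_{v\in T}d(v,T\setminus\{v\})\le2n.\tag{1}$$
Let $g_v(S)$ be the decrease in the distance cost of $v$ when it opens, with $g_v(S)=0$ for $v\in S$. Opening lowers each $\delta(v,u)$ by at most $r(v)$.

**Lemma 2.1.** *In every $P$-equilibrium, $\mathbb E\,g_v(S)\le\alpha$ for all $v$. Moreover, $\alpha\,\mathbb E|S\setminus P|$ is at most $2n^2$ in the SUM-game and at most $2n$ in the MAX-game.*

*Proof.* The first claim is trivial if $v$ is surely open. Otherwise staying closed is a best response, so $\mathbb E\,g_v(S)\le\mathbb E\,g_v(S\setminus\{v\})\le\alpha$.

If $v\notin P$ opens with positive probability, then $\mathbb E\,g_v(S\setminus\{v\})\ge\alpha$. By independence,
$$\alpha\,\mathbb E|S\setminus P|\le\mathbb E\sum_{v\in S\setminus P}g_v(S\setminus\{v\}).$$
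Each summand is at most $n\,d(v,S\setminus\{v\})$ in the SUM-game and at most $d(v,S\setminus\{v\})$ in the MAX-game. Now apply (1). $\square$

**Lemma 2.2.** *Suppose $G$ has $N\ge2$ nodes at pairwise distance at least $D$, and let $1\le s\le D/4$. Then $\mathrm{OPT}=\Omega(ND\min\{\alpha/s,\,ns\})$ in the SUM-game, and $\mathrm{OPT}=\Omega(\min\{\alpha ND/s,\,ns\})$ in the MAX-game.*

*Proof.* For the given nodes $y$, the sets $\{u:d(u,y)<D/2\}$ are disjoint. Hence at least $N/2$ of these nodes have at least $n/2$ nodes at distance at least $D/2$. For each such $y$, take the first $\lfloor D/8\rfloor+1$ nodes of a shortest path to another given node. These segments contain at least $ND/16$ nodes in total, and they are pairwise more than $2s$ apart.

A gateway is within distance $s$ of at most $2s+1\le3s$ segment nodes. So either $|S|\ge ND/(96s)$, or at least $ND/32$ segment nodes $v$ have $r(v)>s$. Each such $v$ has $\delta(v,u)\ge s$ for at least $n/2$ nodes $u$. Both bounds follow. $\square$

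For the rest of this section we consider the SUM-game and put
$$\lambda=\alpha/n,\qquad\Lambda=\max\{1,\lambda\},\qquad K=k\Lambda/\lambda.$$
After $v$ opens, its distance to $u$ is $\min\{d(v,u),r(u)\}$. Therefore
$$g_v(S)=\sum_u\min\{r(v),\,(d(v,u)-r(u))_+\}.\tag{2}$$
Since $\delta(u,v)\le r(u)+r(v)$, and since a closed node pays at least $n-1$, we also have
$$c(S)\le\alpha|S|+2n\sum_vr(v),\qquad n\min\{\alpha,n-1\}\le\mathrm{OPT}\le\alpha n.\tag{3}$$

### 2.1 The Median Placement

Let $\Phi(Q)=\sum_ud(u,Q)$, and let $p$ be a *median*, that is, a node minimizing $\Phi(\{p\})$. Let $\rho\ge1$ be the least integer with $|B(p,\rho)|\ge3n/4$, and put $X=B(p,5\rho)$.

The *median placement* starts with $P=\{p\}$. It then adds, $k-1$ times, a node of $X$ that decreases $\Phi(P)$ the most, with repetitions allowed. This takes polynomial time and does not depend on $\alpha$.

Fix this $P$ and any $P$-equilibrium $S$. Write $f(u)=d(u,P)$, so that $r\le f$, and define
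$$A_x=\sum_u(d(x,u)-f(u))_+,\qquad M_x=\sum_u(f(u)-d(x,u))_+.$$

**Lemma 2.3.**

1. *Every $x\in X$ satisfies $A_x\ge kM_x$.*
2. *Every node has more than $n/4$ nodes at distance at least $\rho/4$.*
3. *If $w\notin B(p,4\rho)$, then $\mathbb E\,r(w)\le3\lambda$. Hence $\mathbb E\,r(w)\le\max\{4\rho,3\lambda\}$ for all $w$.*

*Proof.* (1) In each greedy step, adding $x$ would have decreased $\Phi$ by at least $M_x$. Thus
$$A_x-M_x=\Phi(\{x\})-\Phi(P)\ge\Phi(\{p\})-\Phi(P)\ge(k-1)M_x.$$

(2) Otherwise $|B(w,j)|\ge3n/4$ for some node $w$ and some integer $j<\rho/4$. Let $D=d(p,w)$. If $D>3j$, then
$$\Phi(\{p\})-\Phi(\{w\})\ge\tfrac{3n}4(D-2j)-\tfrac n4D>0,$$
which is impossible. So $B(w,j)\subseteq B(p,4j)$, contradicting the choice of $\rho$.

(3) Every $u\in B(p,\rho)$ satisfies $d(w,u)-r(u)\ge d(w,p)-2\rho\ge r(w)/2$. By (2), $g_w(S)\ge\frac{3n}8r(w)$. Apply Lemma 2.1. $\square$

Call $x\in X$ *calm* if $A_x\le320\alpha$. All calm nodes see the graph in nearly the same way. Indeed, by Lemma 2.3(1), every calm $x$ and every $j>0$ satisfy
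$$|\{u:d(x,u)\ge f(u)+j\}|\le\frac{320\alpha}{j},\qquad|\{u:d(x,u)\le f(u)-j\}|\le\frac{320\alpha}{kj}.\tag{4}$$
Call $v$ *deep* if $v\in B(p,4\rho)$ and all nodes of $B(v,\rho/32)$ are calm. Unless many nodes are deep, private gateways appear everywhere.

**Lemma 2.4.** *If fewer than $n/8$ nodes are deep, then $\mathbb E\,r(w)\le512\lambda$ for all $w$.*

*Proof.* By Lemma 2.3(3), we may assume $\rho>48\lambda$ and $w\in B(p,4\rho)$.

Let $x\in X$ be a node that is not calm. Since $P\subseteq X$, both $r(x)$ and $(d(x,u)-f(u))_+$ are at most $10\rho$. Their minimum is therefore at least their product divided by $10\rho$. By (2),
$$g_x(S)\ge r(x)A_x/(10\rho),$$
so Lemma 2.1 gives $\mathbb E\,r(x)\le\rho/32$.

It follows that every node $v$ that is not deep has $\mathbb E\,r(v)\le\rho/16$. If $v\in B(p,4\rho)$, it is within distance $\rho/32$ of such an $x$. Otherwise Lemma 2.3(3) applies. By Markov's inequality, $r(v)<\rho/8$ with probability at least $1/2$.

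By Lemma 2.3(2), more than $n/8$ such nodes $v$ have $d(w,v)\ge\rho/4$. Whenever $r(v)<\rho/8$, the node $v$ contributes at least $\min\{r(w),\rho/8\}$ to $g_w(S)$. This minimum depends only on the nodes at distance less than $\rho/8$ from $w$. The event depends only on the nodes at distance less than $\rho/8$ from $v$. These sets are disjoint, so the two are independent. Using $r(w)\le4\rho$, we get
$$\alpha\ge\mathbb E\,g_w(S)\ge\frac n{16}\,\mathbb E\min\{r(w),\rho/8\}\ge\frac n{512}\,\mathbb E\,r(w).\qquad\square$$

Around a deep node, the graph has to branch at every scale.

**Lemma 2.5.** *There is an integer $q\ge0$ such that $\mathbb E\,r(w)=O(\Lambda8^q)$ for all $w$. If $q\ge1$, then $G$ has more than $K^q8^{q(q-1)/2}$ nodes at pairwise distance at least $2560\Lambda$.*

*Proof.* If no node is deep, take $q=0$ and use Lemma 2.4. Otherwise put $j_i=8^i\lceil2560\Lambda\rceil$, and let $q\ge0$ be least with $\rho<128j_q$. The first claim follows from Lemma 2.3(3). Assume $q\ge1$, so that $\rho\ge128j_{q-1}$.

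Let $j=j_i$ with $i<q$, and let $x$ be a node such that all of $B(x,3j)$ is calm. Among the nodes at distance exactly $3j$ from $x$, choose a maximal set $Y$ with pairwise distances greater than $j$. We claim that $|Y|>K8^i$.

We have $320\alpha/j\le n/8$. By (4) and Lemma 2.3(2), more than $n/8$ nodes $u$ satisfy $3j\le d(x,u)<f(u)+j$. For such a $u$, walk $3j$ steps from $x$ along a shortest path to $u$. The node reached is within distance $j$ of some $y\in Y$, and then
$$d(y,u)\le d(x,u)-2j<f(u)-j.$$
By (4), each $y$ arises for at most $320\alpha/(kj)$ nodes $u$. Hence $|Y|>kj/(2560\lambda)\ge K8^i$.

Apply the claim to a deep node with $i=q-1$. Then apply it to every node obtained with $i=q-2$, and continue down to $i=0$. All balls used lie within distance $3\sum_{i<q}j_i<4j_{q-1}\le\rho/32$ of the deep node, so they are calm. Two final nodes whose ancestors first differ at step $i$ have distance greater than
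$$j_i-6(j_{i-1}+\dots+j_0)=(j_i+6j_0)/7\ge j_0.$$
The number of final nodes exceeds $\prod_{i<q}K8^i$. $\square$

### 2.2 Price of Anarchy

Put
$$\mu=\max\Big\{\frac\alpha n,\frac n\alpha\Big\},\qquad\xi=\frac n{k\Lambda^{3/2}},$$
and, if $\xi\ge1$,
$$\varphi=\min\Big\{\sqrt{\log\xi},\ \frac{\log\xi}{\log(2K)}\Big\}.$$
Note that $\xi<1$ implies $\alpha>n$.

**Theorem 2.6.** *In the SUM-game, let $1\le k<n$.*

*(a) If $k>\alpha$, then $\mathrm{PoA}_k=1$.*

*(b) If $k\le\alpha$ and $\xi\ge1$, then*
$$\Omega\big(\mu\,2^{\varphi/4}\big)\le\mathrm{PoA}_k\le O\big(\mu\,2^{3\varphi}\big).$$
*The median placement achieves the upper bound.*

*(c) If $\xi<1$, then $\mathrm{PoA}_k=\Theta\big(1+n^{3/2}/(k\sqrt\alpha)\big)$.*

Part (a) is the observation from [1]. With $|P|=k$, a closed node saves at least $k>\alpha$ by opening. So $S=V$, which is optimal by (3). Lemmas 2.7 and 2.8 give the upper bounds in (b) and (c), and Lemmas 2.9 and 2.11 give the lower bounds. We use the identity $\lambda\xi=n/(k\sqrt\lambda)=n^{3/2}/(k\sqrt\alpha)$, valid for $\lambda>1$.

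**Lemma 2.7.** *If $\xi\ge1$, every equilibrium under the median placement has expected cost $O(\mu8^\varphi)\cdot\mathrm{OPT}$.*

*Proof.* Take $q$ from Lemma 2.5. By (3), $\mathbb E\,c(S)=O(n^2\Lambda8^q)$, and the ratio to $\mathrm{OPT}$ is $O(\mu8^q)$.

For $i\ge1$, let $\tau_i=K^{i-1}8^{i(i-1)/2}$. Then $\tau_i\ge(2K)^{i-1}$ and $\tau_i\ge2^{(i-1)^2}$, so $\tau_i\le\xi$ implies $i\le\varphi+1$. The least $q^*$ with $\tau_{q^*}>\xi$ therefore satisfies $q^*\le\varphi+2$. We are done if $q\le q^*$.

Suppose $q>q^*$. Lemma 2.5 provides more than $K\tau_q>k\xi$ distinct nodes, which forces $\lambda>1$. Apply Lemma 2.2 to these nodes with $D=2560\lambda$ and $s=\sqrt\lambda$. This gives
$$\mathrm{OPT}=\Omega(k\tau_q\lambda^{3/2}n)=\Omega(n^2\tau_q/\xi).$$
The ratio is thus $O(\lambda8^q\xi/\tau_q)$. Since $8^i/\tau_i$ is non-increasing in $i$, this is $O(\lambda8^{q^*})$. $\square$

**Lemma 2.8.** *If $\lambda>1$, then $\mathrm{PoA}_k=O(1+n/(k\sqrt\lambda))$.*

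*Proof.* If some optimal profile has at most $k$ gateways, take it as $P$. Further gateways only shorten distances, so Lemma 2.1 gives $\mathbb E\,c(S)\le\mathrm{OPT}+2n^2=O(\mathrm{OPT})$.

Otherwise $\mathrm{OPT}>\alpha k$. Choose $k$ public gateways one by one, each as far as possible from the previous ones [9]. Let $D=\max_vd(v,P)$. Together with a farthest node, $P$ forms a set of $k+1$ nodes at pairwise distance at least $D$.

We have $\mathrm{OPT}=\Omega(kDn\sqrt\lambda)$. For $D\ge4\sqrt\lambda$ this is Lemma 2.2, and for smaller $D$ it follows from $\mathrm{OPT}>\alpha k$. Compare this with $\mathbb E\,c(S)\le\alpha k+2n^2+2n^2D$. $\square$

For the lower bounds, we construct graphs in which $S=P$ is an equilibrium for every choice of $P$. Let $H$ be a connected graph with $m$ vertices and $m'$ edges, and let $\ell\ge1$ be an integer with $m+m'\ell\le n$. The graph $G(H,\ell)$ is built in two steps.

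1. Replace every edge of $H$ by a path of length $\ell$.
2. Replace every original vertex by a clique of twins, all inheriting its adjacencies. Choose the clique sizes to differ by at most one, so that there are exactly $n$ nodes in total.

For $\lambda>1$, open one node per clique and every $\lceil\sqrt\lambda\rceil$-th inner node of each path. By (3),
$$\mathrm{OPT}=O(\alpha m+n^2+nm'\ell\sqrt\lambda).\tag{5}$$

**Lemma 2.9.** *If $k\le\alpha\le n$, then $\mathrm{PoA}_k=\Omega(n/\alpha)$. If $\alpha>n$, then $\mathrm{PoA}_k=\Omega(\min\{\lambda,\lambda\xi\})$.*

*Proof.* In the complete graph, opening saves only $|P|\le k\le\alpha$. So $S=P$ is an equilibrium. Every node pays at least $n-1$ in it, and (3) gives the first claim.

For the second claim, we may assume that $\lambda$ and $\lambda\xi$ exceed a large constant. Let $H$ be the star with $4k$ leaves, and let $\ell=\lfloor\min\{\lambda/2,\,n/(16k)\}\rfloor$. Then $\ell\ge\sqrt\lambda$. The diameter of $G(H,\ell)$ is $2\ell\le\lambda$, so $S=P$ is an equilibrium.

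At least $3k$ legs, taken without the central clique, contain no gateway. Each of them ends in a clique of $\Omega(n/k)$ nodes, and nodes in different such cliques have communication distance $2\ell$. Thus $c(P)=\Omega(n^2\ell)$. By (5), $\mathrm{OPT}=O(n^2+nk\ell\sqrt\lambda)$. The ratio is $\Omega(\min\{\ell,\,n/(k\sqrt\lambda)\})$, as required. $\square$

The next graphs are the iterated truncations of Lavrov, Loh and Messegué [11]. We include a proof of the weak estimate that we need.

**Lemma 2.10 ([11]).** *For $b\ge2$ and $q\ge1$, there is a $b$-regular graph $H_q$ with $(b+1)b^{q-1}$ vertices and diameter at most $2^q-1$ with the following property. Every vertex is at distance less than $2^q-1$ from at most a fraction $4^{q-1}/b$ of the vertices.*

*Proof.* Let $H_1$ be the complete graph on $b+1$ vertices. The vertices of $H_{q+1}$ are the ordered pairs $(x,y)$ of adjacent vertices of $H_q$. A *turn* joins $(x,y)$ to $(x,y')$ with $y'\ne y$, and a *flip* joins $(x,y)$ to $(y,x)$. With $D=2^q-1$, the diameter of $H_{q+1}$ is at most $2D+1$.

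Suppose all four distances between $\{x,y\}$ and $\{x',y'\}$ equal $D$. A shortest path from $(x,y)$ to $(x',y')$ alternates between turns and flips. Delete an initial and a final flip, if present. Along the remaining path, the first coordinate moves from $\{x,y\}$ to $\{x',y'\}$. This takes at least $D$ flips, and hence at least $D+1$ turns. So the distance is $2D+1$.

If the exceptional fraction in $H_q$ is at most $\varepsilon$, then at most a fraction $2\varepsilon$ of the vertices is closer than $D$ to $\{x,y\}$. By regularity, at most a fraction $4\varepsilon$ of the pairs $(x',y')$ contains such a vertex. $\square$

**Lemma 2.11.** *If $k\le\alpha$ and $\xi\ge1$, then $\mathrm{PoA}_k=\Omega(\mu2^{\varphi/4})$.*

*Proof.* For $\varphi<8$, use Lemma 2.9. Otherwise set
$$q=\lfloor\varphi/4\rfloor\ge2,\qquad D=2^q-1,\qquad b=\lceil K\rceil8^q,\qquad\ell=\max\{1,\lfloor\lambda/3\rfloor\}.$$
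The number $m$ of vertices of $H_q$ satisfies
$$\log(mb)\le2q\log b\le2q\log(2K)+6q^2\le\log\xi.$$
Hence $mb\ell\le\xi\Lambda\le n/\sqrt\Lambda$, and $G=G(H_q,\ell)$ is defined. By (3) for $\lambda\le1$ and by (5) for $\lambda>1$, we have $\mathrm{OPT}=O(n^2\min\{1,\lambda\})$.

Map each node $v$ to a vertex $\pi(v)$ of $H_q$ whose clique is nearest. Each vertex has at most $\lceil n/m\rceil+b\ell/2\le3n/m$ preimages. Let $\eta=0$ if $\ell=1$, and $\eta=\ell$ otherwise. Then
$$\ell\,d_{H_q}(\pi(u),\pi(v))-\eta\le d(u,v)\le\ell D+\eta\le\ell2^q.$$

Say that $u$ is *near* $v$ if $d_{H_q}(\pi(u),\pi(v))<D$. By Lemma 2.10, at most $3n/(4K2^q)$ nodes are near any given node. So for any $P$ with $|P|\le k$, at most $\frac34\min\{1,\lambda\}\,n2^{-q}$ nodes are near a member of $P$. All other nodes $u$ have $d(u,P)\ge\ell D-\eta$. By (2), every $v$ satisfies
$$g_v(P)\le2\eta n+\tfrac34\min\{1,\lambda\}\,n\ell\le\alpha.$$
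The last step uses $\eta=0$ if $\ell=1$, and $3\ell\le\lambda$ otherwise. Thus $S=P$ is an equilibrium.

For each $v$, at least $n/2$ nodes $u$ are near neither $v$ nor a member of $P$. They satisfy $\delta(v,u)\ge\ell(D-1)$. Hence $c(P)=\Omega(n^2\Lambda2^q)$, and the ratio is $\Omega(\mu2^q)$. $\square$

### 2.3 Networks with Sparse Minors

The obstruction of Lemma 2.11 requires dense minors. For planar graphs, the following theorem applies with $h=6$.

**Theorem 2.12.** *Suppose every minor of $G$ has average degree at most $h$, and let $P$ consist of one median. Then every $P$-equilibrium of the SUM-game has expected cost $O(h(1+\alpha/n))\cdot\mathrm{OPT}$. Moreover, there is an absolute constant $c_0>0$ such that, for $\alpha\le c_0n/h$, the only $P$-equilibrium is $S=V$.*

*Proof.* Note that $h\ge1$. We show that $\mathbb E\,r(w)=O(h\lambda)$ for all $w$. The first claim then follows from (3). For the second, a small $c_0$ gives $\mathbb E\,r(w)\le1/2$, so every node is open with probability at least $1/2$. Opening then saves at least $(n-1)/2>\alpha$ in expectation, so every node opens.

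We use the notation of Section 2.1 with $k=1$.

*Case 1: $\rho<256$.* By Lemma 2.3(3), we may assume $h\lambda<1/(32\cdot256)$. We show that all nodes are surely open. By (2), a closed node $y$ saves at least $1$ for every $u$ with $d(y,u)>r(u)$.

First, every $y$ with $A_y>4\rho\alpha$ is surely open. If $d(y,p)\le4\rho$, each term of $A_y$ is at most $4\rho$, so more than $\alpha$ terms are positive. Otherwise all nodes of $B(p,\rho)$ give positive terms, and $3n/4>\alpha$.

Now let $v$ have degree at most $2h$. Some neighbor $x$ of $v$ is closer than $v$ to at least $n/(4h)$ nodes. Since $p$ is a median, $M_x\le A_x$. Therefore
$$8\rho\alpha<\frac n{4h}\le\sum_u(d(v,u)-d(x,u))_+\le A_v+M_x\le A_v+A_x.$$
So $v$ or $x$ is surely open. If $x$ is, then opening saves $v$ at least $n/(4h)>\alpha$, so $v$ is surely open as well. At least $n/2>\alpha$ nodes have degree at most $2h$, and hence all nodes open.

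*Case 2: $\rho\ge256$.* By Lemma 2.4, we may assume that at least $n/8$ nodes are deep. Put $j=\lfloor\rho/256\rfloor$ and $t=320\alpha/j$. It suffices to prove $t=\Omega(n/h)$, because then $\rho=O(h\lambda)$ and Lemma 2.3(3) applies. So assume $t<n/32$.

Let $W=\{u:f(u)\ge3j\}$. A deep node and a node at distance $8j$ from it are both calm, and the latter exists by Lemma 2.3(2). Each $u\notin W$ is at distance at least $4j>f(u)+j$ from one of the two. By (4), $|V\setminus W|\le2t$. For $u\in W$, put $I(u)=B(u,f(u)-j)$.

At least $n/16$ deep nodes $v$ lie in $W$. For each of them, at least $n-3t-1\ge n/2$ other nodes $u\in W$ satisfy $d(v,u)<f(u)+j$. Let $x$ be the node at distance $\min\{2j,d(v,u)\}$ from $v$ on a shortest path to $u$. Then $x$ is calm and lies in $I(u)\cap I(v)$. This gives at least $n^2/64$ unordered pairs $\{u,v\}$, and for each we fix one such *witness* $x$. By (4), a witness lies in at most $t$ of the balls $I(\cdot)$. In particular, $t\ge2$.

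As in [5], we now sample a minor. Form $T\subseteq W$ by keeping each node independently with probability $1/t$. A pair $\{u,v\}$ *survives* if $u$ and $v$ are exactly the members of $T$ whose balls contain its witness. This has probability at least $t^{-2}(1-1/t)^{t-2}\ge1/(et^2)$.

If $T\neq\emptyset$, assign each node $y$ to the $u\in T$ minimizing $d(u,y)-f(u)$. Break ties by a fixed order in which smaller values of $f$ come first. Since $|f(u)-f(u')|\le d(u,u')$, each $u\in T$ is assigned to itself. If $y$ is assigned to $u$, then so is every node on a shortest $u$–$y$ path. The cells are thus connected, and contracting them gives a minor on $|T|$ vertices.

Let $\{u,v\}$ survive with witness $x$. If a node $y$ on a shortest $u$–$x$ path is assigned to $u'$, then
$$d(u',x)-f(u')\le d(u,y)-f(u)+d(y,x)\le-j.$$
So $x\in I(u')$, which forces $u'\in\{u,v\}$. The same holds on a shortest $v$–$x$ path. Hence the cells of $u$ and $v$ are adjacent.

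At most $h|T|/2$ pairs can therefore survive. Taking expectations gives $n^2/(64et^2)\le hn/(2t)$, that is, $t\ge n/(32eh)$. $\square$

## 3 The MAX-Game

In the MAX-game, a remote region can remain without gateways even when the rest of the network is well served. As a result, the placement of Lemma 2.8, which relies on no cascade, is asymptotically optimal in the worst case.

**Theorem 3.1.** *In the MAX-game with $\alpha\ge1$ and $1\le k<n$, we have $\mathrm{PoA}_k=\Theta(1+n/(k\sqrt\alpha))$.*

The next two lemmas prove the two bounds.

**Lemma 3.2.** *For $\alpha\ge1$, $\mathrm{PoA}_k=O(1+n/(k\sqrt\alpha))$.*

*Proof.* Every node pays at least $1$, so $\mathrm{OPT}\ge n$. If some optimal profile has at most $k$ gateways, take it as $P$. Lemma 2.1 then gives $\mathbb E\,c(S)\le\mathrm{OPT}+2n$.

Otherwise $\mathrm{OPT}>\alpha k$. Choose $P$ and $D$ as in Lemma 2.8. Then $\mathbb E\,c(S)\le\alpha k+2n+2nD$, and $D\le2n/k$ by (1). Put $s=\sqrt{\alpha kD/n}$. We have $\mathrm{OPT}=\Omega(ns)$ in each of three cases.

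- If $s<1$, this follows from $\mathrm{OPT}\ge n$.
- If $1\le s\le D/4$, it follows from Lemma 2.2.
- If $s>D/4$, then $\mathrm{OPT}>\alpha k=ns^2/D>ns/4$.

The ratio is therefore $O(1+D/s)=O(1+\sqrt{nD/(\alpha k)})=O(1+n/(k\sqrt\alpha))$. $\square$

**Lemma 3.3.** *For $\alpha\ge1$, $\mathrm{PoA}_k=\Omega(1+n/(k\sqrt\alpha))$.*

*Proof.* We may assume that $n/(k\sqrt\alpha)$ exceeds a large constant. By (1), opening a maximal set of nodes at pairwise distance more than $\sqrt\alpha$ shows that $\mathrm{OPT}=O(n\sqrt\alpha)$ in every graph.

If some node has $r(z)=R$, then every node has distance cost at least $R/2$, by the triangle inequality for $\delta$. Let $\ell=\lfloor(n-1)/(15(k+1))\rfloor$. It suffices to give a graph in which every $P$ admits a pure equilibrium with $\max_zr(z)=\Omega(\ell)$.

If $\alpha>\ell$, attach $k+1$ paths of length $\lfloor\ell/2\rfloor$ to a root, and attach all remaining nodes to the root as leaves. The diameter is less than $\alpha$, so $S=P$ is an equilibrium. One of the paths, taken without the root, contains no gateway.

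Now let $a=\lceil\alpha\rceil\le\ell$. Take a root and $k+1$ *modules*. A module has a cycle of length $3a$ with three equally spaced *corners*. Corner $i$ carries a pendant path of length $\ell$ that ends in a node $z_i$. It is also joined to the root by a path of length $\ell+2a$, whose inner nodes belong to the module. Let $s_i$ be the node of this path at distance $a$ from the root. A module has at most $15\ell$ nodes. Attach all remaining nodes to the root as leaves.

Given $P$, fix a module without public gateways. Let $Z$ be the component of $G-\{s_1,s_2,s_3\}$ containing its cycle. Start with $S=P\cup\{s_1,s_2,s_3\}$. As long as some node outside $Z$ has distance at least $a$ from $S$, add it to $S$.

At the end, $r\le a-1$ outside $Z$, and every private gateway has distance at least $a$ from all other gateways. The maximum of $r$ is $R=2\ell+a$, attained at all three nodes $z_i$. We check that $S$ is an equilibrium.

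*No private gateway $v$ closes.* It currently pays $\alpha+R$. Some $z_j$ satisfies $d(v,z_j)\ge R+a$: take $j\ne i$ if $v=s_i$, and any $j$ otherwise. After closing, $v$ would be at distance at least $a$ from the gateways, and $z_j$ at distance at least $R$. So $v$ would pay at least $R+a\ge R+\alpha$.

*No other node $v$ opens.* This is clear if $r(v)\le a-1<\alpha$. Every node $u$ with $r(u)\ge a$ lies in $Z$, and its distance $y(u)$ to the nearest corner is at most $\ell$. So let $r(v)\ge a$, and put $L=y(v)+a+\ell\le R$.

Some $z_j$ is at distance exactly $L$ from $v$. Hence the distance cost of $v$ after opening is at least $L$. Before opening, we have $r(v)\le L$. A node $u$ with $r(u)\le a-1$ therefore has $\delta(v,u)\le L+a-1$. Every other node $u$ has $d(v,u)\le y(v)+a+y(u)\le L$. So opening saves at most $a-1<\alpha$. $\square$

## 4 Conclusion and Future Work

For $1\le\alpha\le n-1$, the SUM-game and the MAX-game have the same asymptotic price of anarchy, but they respond very differently to public gateways. At $\alpha=n-1$, choosing the position of one gateway makes the loss subpolynomial in the SUM-game, while it remains $\Theta(\sqrt n)$ in the MAX-game. The loss that remains in the SUM-game at this price is attained on distance-uniform graphs, and it is bounded on every class that excludes a fixed minor.

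We have not determined the constant in the exponent of Theorem 2.6(b), nor the best dependence on $h$ in Theorem 2.12. It is also open how well the best set of public gateways for a given graph can be approximated in polynomial time.
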